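# On the register width needed for superlinear convergence of stationary asynchronous iterations

Claude

*Autonomous unpublished manuscript*

**Abstract**

M. Pott [10] showed that a Newton-iterative method for $F(x)=0$ may compute every entry of the Jacobian at its own outdated point. A function value, however, has to be used together with the point at which it was computed. We determine how much of this consistency is necessary. Each processor knows one block of equations, and the processors communicate through registers of at most $k$ real numbers, each register being read in one piece. The sparsity pattern and the blocks determine an explicit integer $\kappa$.

For $k=\kappa$ we give a Newton method which converges locally and quadratically under all admissible delays, if $F\in C^3$ and the Jacobian at the root is generic. For $k<\kappa$, every stationary method with smooth rules and nondegenerate fixed points fails to be superlinear in the worst case over the delays. It fails on a dense open subset of any open set of polynomial systems of sufficiently high degree that it solves. This holds for any finite number of registers, any finite private memory, and delays of at most one step. For dense systems with one equation per block, $\kappa=n$. For stationary points of a sum of two or more functions on $\mathbb R^n$, the corresponding threshold is $n+1$.

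**Key words:** Asynchronous iterations, Newton methods, inconsistent reads, lower bounds.

**AMS(MOS) subject classification.** 65H10, 65Y05, 68Q17.

## 1 Introduction

In the asynchronous iterations of Chazan and Miranker [7] and Baudet [2], every real number is read with its own delay. Pott [10] carried Newton-iterative methods over to this setting by means of the operators

$$G(x^1,x^2)=x^1-B^{-1}\big(F(x^2)-J\,(x^2-x^1)\big). \tag{1}$$

His aim was to decouple the evaluation of $F$, the evaluation of its partial derivatives and the linear algebra, and still to obtain quadratic convergence when only evaluations are counted. The entries of $J$ can indeed be supplied one by one. But the same vector $x^2$ occurs twice in (1). If $F_i$ is evaluated by a separate processor, then that processor must deliver the value and its argument together. Other fast asynchronous methods also pass whole vectors, see [4], [14].

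We ask whether a better method could avoid this. For smooth stationary methods with nondegenerate fixed points, Theorem 3.2 gives the exact number of reals which must be passed together, for every sparsity pattern and every distribution of the equations. The lower bound concerns the worst case over the delays and generic polynomial systems of high degree. Theorem 3.3 gives a version for Lipschitz rules without private memory, and Theorem 3.4 treats sums of functions.

The closest lower bounds known to us are those of Abelson [1] and of Luo and Tsitsiklis [9]; see also Saari [13]. They count the smooth real messages needed for an exact computation, which resembles our case $k=1$. For $k\ge2$, the information that survives the delays is described by differential forms which need not be integrable. We handle these by Cartan's prolongation [6], together with a count of Taylor coefficients of the kind used for superpositions of functions [15].

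Throughout, we fix a *pattern* $S_1,\dots,S_n\subset\{1,\dots,n\}$ and consider systems in which $F_i$ depends only on the $x_\alpha$ with $\alpha\in S_i$. We also fix a partition of the equations into *blocks*. The block containing $i$ is $E(i)$, and $F_E=(F_i)_{i\in E}$. A root $\xi$ is *regular* if $F'(\xi)$ is nonsingular.

**Definition 1.1** A (stationary) *method of width $k$* consists of finitely many processors, registers and reads.

* Processor $\pi$ has a state vector $y_\pi$, a block $E_\pi$ and a rule $G_\pi$. Several processors may have the same block. We write $y=(y_\pi)\in\mathbb R^N$.
* Register $a\in\{1,\dots,M\}$ is a list $z_a=C_ay$ of at most $k$ coordinates of the state of one processor. We denote the block of that processor by $E_a$.
* Read $e$ is performed by a processor $\pi(e)$ on a register $a(e)$.

The approximation $x=Cy$ consists of $n$ coordinates of $y$, each of which lies in some register. This is no restriction, since a register need not be read. A *schedule* consists of sets $\Pi_j$ of active processors and times $0\le s_e(j)\le j$. The iteration is

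$$y_\pi(j+1)=\begin{cases}y_\pi(j),&\pi\notin\Pi_j,\\ G_\pi\Big(F_{E_\pi};\ y_\pi(j),\ \big(z_{a(e)}(s_e(j))\big)_{\pi(e)=\pi}\Big),&\pi\in\Pi_j.\end{cases} \tag{2}$$

The method has *no private memory* if each state is a single register and no $G_\pi$ depends on its undelayed argument $y_\pi(j)$.

A processor thus has complete knowledge of its own equations, and it may read any register several times. The classical iterations with memory of [2] have width 1 and no private memory.

A schedule is *admissible* if every processor is active infinitely often and $s_e(j)\to\infty$ for all $e$. Its *rounds* are defined as follows. Put $j_0=0$. Let $j_{q+1}>j_q$ be the first time from which on every state is the result of an update whose reads all refer to times $\ge j_q$. In a *one-step schedule*, all processors are always active and $j-s_e(j)\in\{0,1\}$. Then $j_q\le2q$.

**Definition 1.2** Let $\mathcal P_i$ be the space of polynomials of degree at most $D$ in the variables $x_\alpha$, $\alpha\in S_i$. Put $\mathcal P_E=\bigoplus_{i\in E}\mathcal P_i$ and $\mathcal P=\bigoplus_E\mathcal P_E$. A method *solves* an open set $U\subset\mathcal P$ if there is a $C^\infty$ map $F\mapsto y(F)$ on $U$ such that $y(F)$ is a fixed point of (2) and $\xi(F)=Cy(F)$ is a regular root of $F$. The method is *smooth* if its rules are $C^\infty$ in all arguments, including $F$, near these fixed points.

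Consider the derivatives of the rules at a fixed point, written as $N\times N$ matrices. Let $Q_0$ be the derivative with respect to the undelayed states; it is block diagonal with one block per processor. Let $K_e$ be the derivative through the read $e$; its rows are combinations of the rows of $C_{a(e)}$. Then

$$Q=Q_0+\sum_eK_e \tag{3}$$

is the derivative of the synchronous iteration. The fixed point is *nondegenerate* if $I-Q$ is nonsingular.

**Definition 1.3** For a neighborhood $V$ of the fixed point, let $\operatorname{err}(j)$ be the supremum of $\|x(j)-\xi\|$ over all $y(0)\in V$ and all one-step schedules. The method is *superlinear at $F$* if, for some $V$, all these iterations are defined and $\operatorname{err}(j)^{1/j}\to0$.

Only $x$ is required to converge quickly here. A sufficient condition follows from the usual argument by rounds.

**Lemma 1.4** *Let a method without private memory have $C^2$ rules near a fixed point $y^*$. Suppose that all products of $L$ of the matrices $K_e$ vanish. Then $y^*$ is nondegenerate, and there is a constant $c$ with the following property. For $y(0)$ near $y^*$ and every admissible schedule, the numbers $\rho_q=\sup_{j\ge j_q}\|y(j)-y^*\|$ satisfy*

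$$\rho_0\le2c\,\|y(0)-y^*\|,\qquad \rho_{q+L}\le c\,\rho_q^2. \tag{4}$$

*In particular, the method is superlinear.*

**Proof:** By (3), $Q^L=0$. Let $y^*=0$. An update at time $j$ writes the corresponding part of $\sum_eK_e\,y(s_e(j))$, up to an error quadratic in the values read. Each value read is either an initial value or the result of an earlier update. Substitute this representation to depth $L$. The linear terms of depth $L$ vanish, so

$$\|y(j)\|\le c\Big(\|y(0)\|+\max_{j'<j}\|y(j')\|^2\Big).$$

For small $y(0)$, induction gives the first inequality. If $j\ge j_{q+L}$, the substitution is never stopped by an initial value and involves only times $\ge j_q$. This gives the second. □

For a necessary condition we let $F$ vary. We regard $z_a=C_ay(F)$ and $\xi$ as functions on $U$. For a smooth vector function $z$ on $U$, let $\langle dz\rangle\subset\mathcal P^*$ be the span of the differentials of its components at the point under consideration.

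**Definition 1.5** At each $F\in U$ put

$$\Lambda^0=0,\qquad \Lambda^{l+1}=\sum_{a=1}^M\Big(\langle dz_a\rangle\cap\big(\Lambda^l+\mathcal P_{E_a}^*\big)\Big). \tag{5}$$

These spaces increase and have dimension at most $Mk$. We write $\Lambda=\Lambda^{Mk}$ for their limit.

One may think of $\Lambda^{l+1}$ as the first-order information about $F$ which the registers show and which their owners can obtain from $\Lambda^l$ and their own equations.

**Lemma 1.6** *Let a smooth method solve $U$. If it is superlinear at $F\in U$ and $y(F)$ is nondegenerate, then $\langle d\xi\rangle\subset\Lambda$ at $F$.*

**Proof:** *Step 1: the linearization is superlinear.* Let $\ell_j$ be the largest norm, over all one-step schedules, of the derivative of $y(0)\mapsto x(j)$ at $y(F)$. Each step applies one of finitely many smooth maps to the pair $(y(j),y(j-1))$. By the chain rule there is a $c>1$ such that $y(0)\mapsto x(j)$ has second derivative at most $c^j$ on the ball of radius $c^{-j}$ about $y(F)$. For $0<\gamma<1/c$ and large $j$, Taylor's formula with increment $\gamma^j$ gives

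$$\ell_j\le\operatorname{err}(j)\,\gamma^{-j}+(c\gamma)^j.$$

Since $\gamma$ is arbitrary, $\ell_j^{1/j}\to0$.

*Step 2: long products vanish.* With $\varepsilon_e(j)=j-s_e(j)$, so that $\varepsilon_e(0)=0$, the linearized iteration is

$$v(j+1)=Qv(j)-\sum_e\varepsilon_e(j)\,K_e\big(v(j)-v(j-1)\big).$$

The matrix of $v(0)\mapsto Cv(j)$ is a polynomial of degree at most one in each $\varepsilon_e(t)$. The coefficient of a product of $L$ of these variables is a signed sum of $2^L$ values at points with coordinates 0 and 1. Its norm is therefore at most $2^L\ell_j$.

Put $P_1=I$ and $P_t=Q^{t-2}(Q-I)$ for $t\ge2$. Under the synchronous iteration, a vector $u$ added to $v(t+1)$ changes $v(t+\tau)-v(t+\tau-1)$ by $P_\tau u$. Hence, for $j>t_1>\dots>t_L\ge1$, the coefficient of $\varepsilon_{e_1}(t_1)\cdots\varepsilon_{e_L}(t_L)$ is

$$\pm\,CQ^{j-t_1-1}K_{e_1}P_{t_1-t_2}K_{e_2}\cdots P_{t_{L-1}-t_L}K_{e_L}Q^{t_L-1}(Q-I).$$

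Because $Q^\tau=P_1+\dots+P_{\tau+1}$, we obtain for $L\ge1$ and $0\le\tau_0,\dots,\tau_L<N$

$$\big\|CQ^{\tau_0}K_{e_1}Q^{\tau_1}\cdots K_{e_L}Q^{\tau_L}\big\|\le(2N)^L\,\|(Q-I)^{-1}\|\,\sup_{j>L}\ell_j. \tag{6}$$

Let $O_l$ be the span of the rows of all products on the left of (6) with $L\ge l$, where $L=0$ is also allowed. By the Cayley–Hamilton theorem,

$$O_lQ\subset O_l,\qquad O_lK_e\subset O_{l+1}\subset O_l. \tag{7}$$

The right side of (6) decreases faster than any geometric sequence. So every product of matrices $K_eQ^\tau$, $0\le\tau<N$, has spectral radius zero on $O_0$. Levitzki's theorem [11, §2.1] states that a semigroup of nilpotent operators on a finite-dimensional space is strictly triangular in a suitable basis. It follows that $O_N=0$.

*Step 3: differentiation of the fixed point.* The nonsingular matrix $I-Q$ is invertible on each $O_l/O_{l+1}$, where it agrees with $I-Q_0$ by (3) and (7). Thus $I-Q_0$ is invertible on $O_0$, and its inverse there is a polynomial $g(Q_0)$.

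We show by downward induction on $l$ that $\lambda C_a\in O_l$ implies $\lambda\,dz_a\in\Lambda^{N-l}$, for any row vector $\lambda$. This is clear for $l=N$. For $l<N$ put $\nu=\lambda C_ag(Q_0)$. Then $\nu\in O_l$, and $\nu$ is supported on the state of the owner of register $a$. Differentiating the fixed point equation with respect to $F$ gives

$$\lambda\,dz_a=\nu(I-Q_0)\,dy=\sum_e\nu K_e\,dy+\nu\,\partial_FG.$$

The last term lies in $\mathcal P_{E_a}^*$. Each $\nu K_e$ lies in $O_{l+1}$ and has the form $\lambda'C_{a(e)}$, so the sum lies in $\Lambda^{N-l-1}$. By (5), this completes the induction. Finally, every row of $C$ lies in $O_0$ and has the form $\lambda C_a$. □

## 2 Generic Jacobians, critical width and towers of forms

We assume that some matrix with the given pattern is nonsingular. A matrix with the pattern is *generic* if each of its submatrices has the largest rank which the pattern permits. Generic matrices are nonsingular and form a dense open set. We write $J_i$ for row $i$ of $J$, and $J_R$ for the rows in a set $R$.

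**Definition 2.1** For a set $Z$ of equations, an equation $i$ and a generic matrix $J$, put

$$d(Z,i)=\dim\big\{v_{S_i}\ \big|\ J_{Z\cup E(i)}\,v=0\big\}. \tag{8}$$

The *critical width* is

$$\kappa=1+\min_{(i_1,\dots,i_n)}\ \max_{1\le t\le n}\ d\big(\{i_1,\dots,i_{t-1}\},\,i_t\big), \tag{9}$$

where the minimum is over all orderings of the equations.

With $R=Z\cup E(i)$, the number (8) equals $|S_i|-|R|+\operatorname{rank}J_{R,S_i^c}$. It is therefore independent of $J$ and can be found by bipartite matching. It does not increase with $Z$.

To test whether $k\ge\kappa$, start with $Z=\emptyset$ and keep adding any $i\notin Z$ with $d(Z,i)\le k-1$. By monotonicity, this exhausts the equations exactly when $k\ge\kappa$. If $k<\kappa$, it stops at a set with

$$Z\ne\{1,\dots,n\},\qquad d(Z,i)\ge k\quad\text{for all }i\notin Z. \tag{10}$$

**Example 1:** For a dense system, $d(Z,i)=n-|Z\cup E(i)|$. If the largest block has $m$ equations, then $\kappa=n-m+1$.

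**Example 2:** We always have $\kappa\le\max|S_i|$. If every block is a single equation, the first term in (9) also gives $\kappa\ge\min|S_i|$. For such blocks, the five-point stencil on a periodic grid has $\kappa=5$. A tridiagonal system with $n\ge2$ has $\kappa=2$, as the natural ordering shows.

**Example 3:** Let the pattern be irreducible with full diagonal, and let there be at least two blocks. A generic $J^{-1}$ has no zero entry, since the pattern admits an irreducible nonsingular M-matrix. For $l\notin E(i)$, column $l$ of $J^{-1}$ lies in the kernel of $J_{E(i)}$. Hence $d(\emptyset,i)\ge1$ for all $i$, and $\kappa\ge2$.

We now prepare the study of (5). A *form* on $U\subset\mathcal P$ is a smooth map $\omega:U\to\mathcal P^*$. Its exterior derivative is

$$d\omega(X,Y)=(\partial_X\omega)(Y)-(\partial_Y\omega)(X).$$

A *bundle* $\Omega$ is a smooth family of subspaces of $\mathcal P^*$ of constant dimension, and $\Omega^\perp\subset\mathcal P$ is its annihilator. To *shrink* $U$ means to pass to a nonempty open subset. Finitely many smooth matrix functions have constant ranks after shrinking. So spans of finitely many forms, and sums and intersections of bundles, become bundles after shrinking.

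**Definition 2.2** A bundle is *split* if $\Omega=\bigoplus_E(\Omega\cap\mathcal P_E^*)$ at every point. A *tower of height $h$* is a chain $\Omega_0\subset\dots\subset\Omega_h$ of split bundles such that, for $q<h$,

$$d\omega(X,Y)=0\qquad\text{for all forms }\omega\text{ in }\Omega_q\text{ and all }X,Y\in\Omega_{q+1}^\perp. \tag{11}$$

The next lemma absorbs one register into a tower. What matters is the exponent $k-1$ in (iii).

**Lemma 2.3** *Let $z$ be a smooth function on $U$ with at most $k$ components, $E$ a block, and $\Omega$ a tower of height $H=(k+1)(h+1)-1$. After shrinking $U$, there is a tower $\Omega'$ of height $h$ such that*

(i) $\ \Omega_0'\supset\Omega_0+\big(\langle dz\rangle\cap(\Omega_0+\mathcal P_E^*)\big)$,

(ii) $\ \Omega_h'\subset\Omega_H+\mathcal P_E^*$,

(iii) $\ \dim\Omega_h'\le\dim\Omega_H+k(h+1)^{k-1}$.

**Proof:** Put $\Gamma_q=\Omega_q+\mathcal P_E^*$. This is a tower, because the exterior derivative of a form in $\mathcal P_E^*$ vanishes on pairs of vectors without $E$-component.

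Shrink $U$ so that the rank of $dz$ modulo each $\Gamma_q$ is constant. These ranks do not increase with $q$ and take at most $k+1$ values. So they have a common value $r$ on some interval $s\le q\le s+h$.

After shrinking again, choose components $u_1,\dots,u_r$ of $z$ whose differentials are independent modulo $\Gamma_{s+h}$. They also span $\langle dz\rangle$ modulo $\Gamma_s$. Choose vector fields $Y_1,\dots,Y_r$ in $\Gamma_{s+h}^\perp$ with $du_\mu(Y_\nu)=\delta_{\mu\nu}$. For each remaining component $w$ of $z$ and each word $\beta=\mu_1\dots\mu_q$ in $\{1,\dots,r\}$, put

$$w_\beta=Y_{\mu_q}\cdots Y_{\mu_1}w,\qquad \chi_\beta=dw_\beta-\sum_\nu w_{\beta\nu}\,du_\nu. \tag{12}$$

All $\chi_\beta$ vanish on all $Y_\nu$. We claim that $\chi_\beta$ lies in $\Gamma_{s+|\beta|}$ for $|\beta|\le h$.

For the empty word this follows from the choice of the $u_\nu$. Suppose it holds for a word $\beta$ of length $q<h$. Then

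$$d\chi_\beta=-\sum_\nu dw_{\beta\nu}\wedge du_\nu$$

vanishes on pairs from $\Gamma_{s+q+1}^\perp$. Let $X$ be a vector in that space with $du(X)=0$. The pair $(X,Y_\nu)$ gives $dw_{\beta\nu}(X)=0$, and so $\chi_{\beta\nu}(X)=0$. Such vectors $X$ and the $Y_\mu$ span $\Gamma_{s+q+1}^\perp$, which proves the claim.

The pair $(Y_\mu,Y_\nu)$ gives in addition $w_{\beta\mu\nu}=w_{\beta\nu\mu}$. Applying further fields $Y$ to this identity shows that $w_\beta$ is symmetric in its letters for $|\beta|\le h+1$. Consequently

$$d\chi_\beta=-\sum_\nu\chi_{\beta\nu}\wedge du_\nu\qquad(|\beta|<h). \tag{13}$$

Let $\Omega_q'$ be spanned by $\Omega_{s+q}$ and the $\chi_\beta$ with $|\beta|\le q$, for all remaining components $w$. After shrinking, these are bundles. They are split, since $\Omega_{s+q}\subset\Omega_q'\subset\Omega_{s+q}+\mathcal P_E^*$. This inclusion also gives (ii), and (13) gives (11).

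The forms $\chi$ of the empty word span $\langle dz\rangle\cap\Gamma_s$, which gives (i). If there is a remaining component at all, then $r\le k-1$. By symmetry, each such component contributes at most $\binom{h+r}{r}\le(h+1)^{k-1}$ different forms. This gives (iii). □

**Lemma 2.4** *Let $\Omega$ be a tower of height $h$, let $\omega$ be a form in $\Omega_q\cap\mathcal P_E^*$ with $q<h$, and let $X$ be a vector field in $(\Omega_h+\mathcal P_E^*)^\perp$. Then $\partial_X\omega$ lies in $\Omega_{q+1}\cap\mathcal P_E^*$.*

**Proof:** All directional derivatives of $\omega$ lie in the fixed space $\mathcal P_E^*$, which annihilates $X$. For $Y\in\Omega_{q+1}^\perp$, condition (11) therefore reads $(\partial_X\omega)(Y)=0$. □

## 3 Main results

We begin with a method of width $\kappa$. Like Brown's method [5], it treats each equation on the solution set of the preceding linearized equations. As in [10], it reads the Jacobian entry by entry.

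Number the equations in an order which attains (9), and put $R_i=\{1,\dots,i-1\}\cup E(i)$. For a generic matrix $A$, choose $T_i\subset S_i$ such that the coordinates $v_{T_i}$ are a basis for the coordinates $v_{S_i}$, regarded as functionals on $\ker A_{R_i}$. Then $|T_i|\le\kappa-1$. Extend $T_i$ to a set $T_i'$ such that $v\mapsto v_{T_i'}$ is bijective on this kernel.

These are conditions on ranks of submatrices, so the same sets serve for all generic $A$. There are row vectors $\sigma_{i\alpha}(A)$, rational in $A$ and smooth at generic matrices, such that

$$v_\alpha=\sigma_{i\alpha}(A)\,v_{T_i}\qquad\text{for }v\in\ker A_{R_i},\ \alpha\in S_i\setminus T_i. \tag{14}$$

**Algorithm: Asynchronous Newton method of width $\kappa$**

The registers are the numbers $x_\alpha$, the numbers $A_{i\alpha}$ for $\alpha\in S_i$, and the pairs $(u_{i\alpha},w_{i\alpha})\in\mathbb R^{T_i}\times\mathbb R$ for $\alpha\in S_i\setminus T_i$. Each register has its own processor, which reads every register once and forms

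$$m_i=\sum_{\alpha\in S_i\setminus T_i}A_{i\alpha}\Big(x_\alpha-w_{i\alpha}-\sigma_{i\alpha}(A)\,(x_{T_i}-u_{i\alpha})\Big),\qquad i=1,\dots,n. \tag{15}$$

The rules are

$$\begin{aligned}A_{i\alpha}&\leftarrow\partial_\alpha F_i(x),\\ x_\alpha&\leftarrow(x-A^{-1}m)_\alpha,\\ (u_{i\alpha},w_{i\alpha})&\leftarrow\big((x-\Delta)_{T_i},\,(x-\Delta)_\alpha\big),\end{aligned} \tag{16}$$

where $\Delta$ in the last rule is the solution of

$$A_l\Delta=F_l(x)\ \ (l\in E(i)),\qquad A_l\Delta=m_l\ \ (l\in R_i\setminus E(i)),\qquad\Delta_{T_i'}=0. \tag{17}$$

Each rule uses equations from at most one block. To show that smaller registers do not suffice, we need the following lemma. It concerns arbitrary smooth functions and involves no iteration.

**Lemma 3.1** *For all $M,k\ge1$ there is a number $D_0(M,k)$ with the following property. Let $k<\kappa$ and $D\ge D_0(M,k)$, and let $\xi(F)$ be a regular root depending smoothly on $F$ in an open set $U\subset\mathcal P$. Let $z_1,\dots,z_M$ be smooth functions on $U$ with at most $k$ components each, and let $E_1,\dots,E_M$ be blocks. Then $\langle d\xi\rangle\not\subset\Lambda$ on a dense open subset of $U$.*

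**Proof:** It suffices to find one nonempty open subset with this property, since the argument applies to every nonempty open part of $U$. Adding a small linear system $L(x-\xi)$ with the pattern leaves the root unchanged and adds $L$ to $J=F'(\xi)$. So we may assume that $J$ is generic throughout $U$. Define forms $\theta_i$ by $\theta_i(f)=f_i(\xi(F))$ for $f\in\mathcal P$. They are linearly independent, and

$$d\xi=-J^{-1}\theta. \tag{18}$$

Take $Z$ from (10). Call a bundle $\Omega$ *incomplete* if at every point

$$\sum_ic_i\theta_i\in\Omega\quad\Longrightarrow\quad c_i=0\ \text{ for all }i\notin Z. \tag{19}$$

By (18), an incomplete bundle does not contain $\langle d\xi\rangle$ at any point. We shall construct one which contains $\Lambda$.

Put $T=M^2k$ and $p=k!\,Tk\,(2k+2)^{T(k-1)}$. Define

$$H_T=p,\qquad H_{t-1}=(k+1)(2H_t+1)-1,\qquad D_0=H_0+1.$$

Then $H_0+1\le(2k+2)^T(p+1)$, and therefore

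$$Tk\,(H_0+1)^{k-1}<\frac{(p+1)^k}{k!}\le\binom{p+k}{k}. \tag{20}$$

Start with the zero tower of height $H_0$, and pass $Mk$ times through the list $a=1,\dots,M$. This makes $T$ steps. In step $t$, apply Lemma 2.3 with $z=z_a$, $E=E_a$ and $h=2H_t$, and then keep only the levels $0,\dots,H_t$ of the new tower.

By Lemma 2.3(i), the bottom level contains $\Lambda^l$ after $l$ passes. By Lemma 2.3(iii), every bundle which occurs has dimension at most the left side of (20). It remains to show, by induction on $t$, that the top level kept is incomplete after a further shrinking.

Let $\Omega$ be the tower before step $t$, with incomplete top $\Omega_H$, and let $\Omega'$ be the new tower of height $h=2H_t$. Lemma 2.3(ii) and the splitting of $\Omega_H$ give

$$\sum_ic_i\theta_i\in\Omega_h'+\mathcal P_E^*\quad\Longrightarrow\quad c_i=0\ \text{ for all }i\notin Z\cup E. \tag{21}$$

Shrink $U$ so that $\Omega'_{H_t}\cap\operatorname{span}\{\theta_l\mid l\in E\}$ is a bundle. Suppose that (19) fails for $\Omega'_{H_t}$ at a point $F$. By (21) and splitting, there is then a form

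$$\omega=\sum_{l\in E}c_l\theta_l\quad\text{in }\Omega'_{H_t},$$

defined near $F$, with $c_i(F)\ne0$ for some $i\in E\setminus Z$.

By (10), there are vectors $v_1,\dots,v_k$ in the kernel of $J_{Z\cup E}$ at $F$ whose restrictions to $S_i$ are linearly independent. For each $\nu$, the linear conditions

$$X_\nu\in(\Omega_h'+\mathcal P_E^*)^\perp,\qquad\theta(X_\nu)=-Jv_\nu$$

are consistent by (21), because $Jv_\nu$ vanishes on $Z\cup E$. Extend a solution to a vector field $X_\nu$ in $(\Omega_h'+\mathcal P_E^*)^\perp$ near $F$. By (18), $d\xi(X_\nu)=v_\nu$ at $F$. Lemma 2.4 shows that all the forms

$$\omega_\gamma=\partial_{X_1}^{\gamma_1}\cdots\partial_{X_k}^{\gamma_k}\,\omega,\qquad\gamma\in\mathbb N_0^k,\ |\gamma|\le H_t,$$

lie in $\Omega_h'$. For $f\in\mathcal P_i$ we have $\omega(f)=c_i\,f(\xi)$. At the point $F$, the chain rule thus gives

$$\omega_\gamma(f)=c_i(F)\,(v_1\cdot\nabla)^{\gamma_1}\cdots(v_k\cdot\nabla)^{\gamma_k}f(\xi)+\cdots, \tag{22}$$

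where the omitted terms are multiples of derivatives of $f$ at $\xi$ of order less than $|\gamma|$.

Choose linear functions $\varphi_1,\dots,\varphi_k$ of the variables in $S_i$ with $\varphi_\mu(v_\nu)=\delta_{\mu\nu}$. The polynomials $\prod_\mu\varphi_\mu(x-\xi)^{\gamma'_\mu}$ with $|\gamma'|\le H_t$ belong to $\mathcal P_i$. Evaluating (22) on them, in order of degree, gives a triangular matrix with nonzero diagonal. So the $\omega_\gamma$ are independent at $F$, and

$$\dim\Omega_h'\ge\binom{H_t+k}{k}\ge\binom{p+k}{k}.$$

This contradicts (20) and completes the induction. □

**Theorem 3.2** *Let $\kappa$ be the critical width of the pattern and the blocks.*

(i) *Let $F\in C^3$ have the pattern, and let $\xi$ be a root with $F'(\xi)$ generic. The method (15)–(17) has width at most $\kappa$ and no private memory. It has a nondegenerate fixed point with $x=\xi$, near which (4) holds with $L=n+2$ for every admissible schedule. In particular, it is superlinear at $F$.*

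(ii) *Let a smooth method of width $k<\kappa$ with $M$ registers solve an open set $U\subset\mathcal P$, with nondegenerate fixed points, and let $D\ge D_0(M,k)$. Then the systems at which it is superlinear form a nowhere dense subset of $U$. This holds whatever the size of the private memories.*

**Proof:** Part (ii) follows from Lemmas 1.6 and 3.1.

For (i), put $J=F'(\xi)$. The values $x=\xi$, $A=J$ and $(u_{i\alpha},w_{i\alpha})=(\xi_{T_i},\xi_\alpha)$ give $m=0$ and $\Delta=0$, so they form a fixed point. We linearize there and denote increments by $\delta$. With $\sigma_{i\alpha}=\sigma_{i\alpha}(J)$, put

$$\eta_{i\alpha}=\delta w_{i\alpha}-\sigma_{i\alpha}\,\delta u_{i\alpha},\qquad\bar\eta_i=\sum_{\alpha\in S_i\setminus T_i}J_{i\alpha}\eta_{i\alpha}.$$

For every vector $v$ there is a $v'\in\ker J_{R_i}$ with $v'_{T_i}=v_{T_i}$. Since $i\in R_i$, equation (14) gives

$$J_iv=J_i(v-v')=\sum_{\alpha\in S_i\setminus T_i}J_{i\alpha}(v_\alpha-\sigma_{i\alpha}v_{T_i}).$$

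The increments $\delta A$ do not contribute to the linearized rules, since they multiply quantities which vanish at the fixed point. Therefore $\delta m=J\,\delta x-\bar\eta$, and the new value of $\delta x$ is $J^{-1}\bar\eta$.

In the last rule of (16), put $v=\delta x-\delta\Delta$. By (17),

$$J_lv=0\ \ (l\in E(i)),\qquad J_lv=\bar\eta_l\ \ (l\in R_i\setminus E(i)).$$

The new value of $\eta_{i\alpha}$ is $v_\alpha-\sigma_{i\alpha}v_{T_i}$. This functional of $v$ vanishes on $\ker J_{R_i}$, so it is a combination of the $J_lv$ with $l\in R_i$. Hence it is a combination of the $\bar\eta_l$ with $l<i$. Moreover, the new values of all coordinates depend only on $\delta x$ and $\bar\eta$.

Give $\eta_{i\alpha}$ the level $i$, give $\delta x_\alpha$ the level $n+1$, and give all other coordinates the level $n+2$. Let $W_t$ be the span of the functionals of level at most $t$, so that $W_0=0$. We have shown $W_tQ\subset W_{t-1}$. Each $W_t$ is spanned by functionals of single registers, and each $K_e$ is a single block of $Q$. Hence also $W_tK_e\subset W_{t-1}$. All products of $n+2$ matrices $K_e$ vanish, and Lemma 1.4 applies. □

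Convergence under all admissible schedules is usually proved with a sequence of product sets, as in Bertsekas [3] and in [10, Lemma 1.6]. For such sequences the lower bound needs neither differentiable rules nor nondegeneracy. It thus covers rules built with minima, maxima or clipping.

For a method without private memory, let $G(F;z)$ be the vector of results when every read of register $a$ returns $z_a$.

**Theorem 3.3** *Let a method without private memory, of width $k<\kappa$ and with $M$ registers, solve an open set $U\subset\mathcal P$, where $D\ge D_0(M,k)$. Suppose that each $G(F;\cdot)$ is Lipschitz continuous near the fixed point $z(F)$. Then the following holds for all $F$ in a dense open subset of $U$. If $\mathcal X^q=\prod_a\mathcal X_a^q$ are sets such that $\mathcal X^0$ is a neighborhood of $z(F)$ and $G(F;\mathcal X^q)\subset\mathcal X^{q+1}$, then there are $c_0,\gamma>0$ with*

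$$\sup_{z\in\mathcal X^q}\|Cz-\xi(F)\|\ge c_0\gamma^q\qquad\text{for all }q. \tag{23}$$

**Proof:** By Lemma 3.1 we may assume that $d\xi$ does not vanish on $V=\Lambda^\perp$ at $F$. Since

$$\langle dz_a\rangle\cap(\Lambda+\mathcal P_{E_a}^*)\subset\Lambda,$$

the map $dz_a$ has the same image on $V$ as on $V_a=\{v\in V\mid v_{E_a}=0\}$. Choose linear maps $\Psi_a:V\to V_a$ with $dz_a\Psi_a=dz_a$ on $V$, and let $r\ge1$ bound their norms. For small $v\in V$ and a constant $K$,

$$\|z_a(F+\Psi_av)-z_a(F+v)\|\le K\|v\|^2.$$

Use the maximum norm over the registers. Let $b$ be a Lipschitz constant of $G(F;\cdot)$ near $z(F)$, and put $B=r+br^2+K$. We claim that, for a small $c>0$,

$$v\in V,\ \|v\|\le cB^{-q}\quad\Longrightarrow\quad\mathcal X^q\text{ contains a point within }B^q\|v\|^2\text{ of }z(F+v). \tag{24}$$

This is clear for $q=0$. Assume it for $q$, and let $\|v\|\le cB^{-q-1}$. For each $a$, apply (24) to $v'=\Psi_av$ and obtain a point $z'\in\mathcal X^q$. If $c$ is small, independently of $q$, then $z'$ and $z(F+v')$ lie in the region where $b$ is valid.

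The owner of register $a$ cannot distinguish $F$ from $F+v'$, so $G_a(F;z(F+v'))=z_a(F+v')$. Thus

$$\|G_a(F;z')-z_a(F+v)\|\le(br^2B^q+K)\|v\|^2\le B^{q+1}\|v\|^2.$$

Since $\mathcal X^{q+1}$ is a product, this proves (24) for $q+1$.

Now take a unit vector $v_0\in V$ with $d\xi(v_0)\ne0$, and put $v=c'B^{-q}v_0$ with $c'\le c$. The point $z$ given by (24) satisfies

$$\|Cz-\xi(F)\|\ge\big(c'\|d\xi(v_0)\|-O(c'^2)\big)B^{-q},$$

uniformly in $q$. For small $c'$ this is (23). □

In distributed optimization, the processors usually know summands of the objective rather than equations. Let

$$F=\nabla(f_1+\dots+f_P),\qquad f_b:\mathbb R^n\to\mathbb R,\quad P\ge2, \tag{25}$$

and let each processor know one $f_b$. The summands now take the place of the blocks, and $\mathcal P$ is the space of $P$-tuples of polynomials of degree at most $D$. Section 1 and Lemmas 2.3 and 2.4 use only the decomposition of $\mathcal P$ into blocks, so they remain valid.

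**Theorem 3.4** *For the problem (25), Theorems 3.2(ii) and 3.3 hold with $n+1$ in place of $\kappa$. Conversely, there is a method of width $n+1$ without private memory which satisfies (4) with $L=3$ at every regular root, provided that all $f_b\in C^4$.*

**Proof:** For the lower bounds we repeat the proof of Lemma 3.1 with $k\le n$ and the same constants. Put $\theta_{b\alpha}(g)=\partial_\alpha g_b(\xi)$ for $g\in\mathcal P$. These forms are independent, and $d\xi=-J^{-1}\sum_b\theta_b$. Call a bundle incomplete if it contains no nonzero combination of the $\theta_{b\alpha}$ at any point. Such a bundle does not contain $\langle d\xi\rangle$.

In a step for block $b$, the analogue of (21) says that the $\theta_{b'\alpha}$ with $b'\ne b$ are independent modulo $\Omega_h'+\mathcal P_b^*$. Since $P\ge2$, we can choose $X_1,\dots,X_k$ in $(\Omega_h'+\mathcal P_b^*)^\perp$ such that the $d\xi(X_\nu)$ are the first $k$ unit vectors at a given point.

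If incompleteness fails there, then $\Omega'_{H_t}$ contains a form $\omega=\sum_\alpha c_\alpha\theta_{b\alpha}$ with $c\ne0$ at that point. The leading term in (22) becomes

$$(c\cdot\nabla)\,\partial_1^{\gamma_1}\cdots\partial_k^{\gamma_k}g_b(\xi).$$

These differential operators are linearly independent, because multiplication by a nonzero polynomial is injective. Their orders are at most $H_t+1\le D$. Hence the $\omega_\gamma$ are independent, which again contradicts (20).

For the upper bound we use the Newton model of [12], stored row by row and with the Hessians read entrywise. The registers are the $x_\alpha$, the single entries of matrices $A^b$, and pairs $(u_{b\alpha},w_{b\alpha})\in\mathbb R^n\times\mathbb R$. An entry of $A^b$ is replaced by the corresponding entry of $f_b''(x)$, and

$$(u_{b\alpha},w_{b\alpha})\leftarrow\big(x,\ \partial_\alpha f_b(x)\big).$$

A component of $x$ is replaced by the corresponding component of the solution $x'$ of

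$$\sum_b\big(w_{b\alpha}+A^b_\alpha(x'-u_{b\alpha})\big)=0,\qquad\alpha=1,\dots,n.$$

Linearize at the fixed point, where $x=u_{b\alpha}=\xi$. The functionals $\delta w_{b\alpha}-f_b''(\xi)_\alpha\,\delta u_{b\alpha}$ vanish after an update. The new $\delta x$ depends only on these functionals, and all other new values depend only on $\delta x$. As in Theorem 3.2(i), all products of three matrices $K_e$ vanish. □

For the classical model, in which single numbers are read, Example 3 and Theorem 3.2 give the following answer to our opening question.

**Corollary 3.5** *Let the pattern be irreducible with full diagonal, and let the equations be divided into at least two blocks. Let a smooth method with $M$ scalar registers solve an open set $U\subset\mathcal P$, with nondegenerate fixed points and $D\ge D_0(M,1)$. Then for all $F$ in a dense open subset of $U$, and every neighborhood of the fixed point on which the iterations are defined,*

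$$\limsup_{j\to\infty}\ \operatorname{err}(j)^{1/j}>0.$$

**Remark:** Some hypotheses of this kind are necessary. If $M$ may be large compared with $D$, the processors can publish all coefficients of $F$. Without any regularity, one real number can encode a vector. The lower bounds do not cover clocks or version counters, which can simulate wide registers [8], nor quasi-Newton updates that are not Lipschitz at the fixed point. They concern the worst case over the delays, so a particular schedule may converge faster.
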